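\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{GEORCE: A Short Proof of the Local Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{GEORCE} algorithm of Rygaard and Hauberg computes a geodesic by repeatedly freezing the metric along a discretized curve. Their main theorem gives conditions under which the local convergence becomes quadratic as the grid is refined. The original proof passes through an auxiliary control problem and a comparison of Hessians. We prove the theorem, with explicit constants, by subtracting two linear systems and estimating the two terms that remain. The resulting inequality holds on every grid. We also show that one hypothesis of the theorem, a grid-independent bound on an inverse matrix, is never satisfied, and that without it the conclusion fails on the round sphere. The same subtraction gives a replacement that does not need this hypothesis: a grid-independent error estimate that becomes quadratic in the limit of short geodesics.
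\end{abstract}

\section{Introduction}

Geodesics between two given points are usually computed by minimizing a discretized energy. Let $U\subseteq\mathbb{R}^{d}$ be an open coordinate domain, and let $G$ be the smooth, symmetric, positive definite matrix of the metric on $U$. For end points $a,b\in U$ and a grid with $T\geq 2$ intervals, the energy is
\begin{equation}\label{eq:energy}
    E(x)=\sum_{t=0}^{T-1}u_{t}^{\top}G(x_{t})u_{t},\qquad u_{t}=x_{t+1}-x_{t},\quad x_{0}=a,\quad x_{T}=b.
\end{equation}

Rygaard and Hauberg \cite{georce} introduced \textit{GEORCE} to minimize $E$ using only first derivatives of $G$. Their main theorem \cite[Theorem~11]{georce} concerns a full step $z\mapsto z^{+}$ of the algorithm, where $z=(x,u)$, near a local minimum $z^{*}$. Under hypotheses recalled below, it asserts \emph{asymptotic quadratic convergence}: there are $\epsilon,C>0$ and a smooth function $f$ such that\footnote{The statement in \cite{georce} has the difference of consecutive iterates on the left. This is a misprint: the proof there bounds the error $\norm{z^{+}-z^{*}}$, and for constant $G$ one has $z^{+}=z^{*}$, so that $\norm{z^{+}-z}=\norm{z-z^{*}}$.}
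\begin{equation}\label{eq:aqc}
    \norm{z^{+}-z^{*}}\leq f\left(T,\norm{z-z^{*}}\right)\quad\text{for }\norm{z-z^{*}}<\epsilon,
    \qquad \lim_{T\to\infty}f(T,s)=Cs^{2}.
\end{equation}

\textbf{In this paper}, we give a short and self-contained proof (Lemma~\ref{lem:step} and Theorem~\ref{thm:local}). The points $z^{+}$ and $z^{*}$ solve the same linear system, with coefficients taken at $z$ and at $z^{*}$, respectively. We subtract the two systems. Each remaining term either is quadratic in $z-z^{*}$ or contains a factor $u_{t}^{*}$, which is small on a fine grid.

The theorem needs a caveat. One of its hypotheses cannot hold for any metric (Proposition~\ref{prop:inverse}), and Eq.~\ref{eq:aqc} is false on $\mathbb{S}^{2}$ (Proposition~\ref{prop:sphere}). Our proof does not exploit this defect. It establishes an inequality for each fixed $T$, and the hypothesis enters only in the final substitution. The proof therefore also yields a grid-independent estimate whose hypotheses can be met (Proposition~\ref{prop:sobolev}).

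\section{Background and related work}

\textbf{The original proof} \cite[Section~3.2]{georce} has four preparatory results. They identify a step with the solution of a quadratic control problem by Pontryagin's principle, write the step as a linear system with a matrix $K$, record the Karush--Kuhn--Tucker conditions, and compare the Hessian of the quadratic model with that of $E$. A Taylor expansion of $\nabla E$ then combines them. We take two ingredients from that proof: the matrix $K$, and the idea that small velocities $u_{t}^{*}$ suppress the linear part of the error. We need neither the auxiliary problem, the optimality principles, the Hessian of $E$, nor the Taylor expansion.

\textbf{Later work} adapts the analysis of \cite{georce} to a regularized energy \cite[Appendix~A.4]{likely}. For a variant that computes Fr\'echet means, a quadratic rate is stated in \cite{frechet} under a different hypothesis, strong uniqueness of the minimum. We are not aware of an earlier simplification of the proof, or of an earlier observation of the caveat above.

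\textbf{Freezing coefficients} is a classical way to solve quasilinear equations, known as Picard or Ka\v{c}anov iteration; see \cite{heid}. Subtracting the equation of the solution from that of the iterate, and testing the difference against the error, are standard devices for such schemes. Our contribution is to apply them here. Lemma~\ref{lem:step} also shows that \textit{GEORCE} is a relative of path-straightening \cite{klassen}, which descends the energy in a first-order Sobolev metric. Finally, methods that discard part of the Hessian are known to converge only linearly in general \cite{messerer}, and Section~\ref{sec:sphere} is an instance of this.

\section{GEORCE}

We use the following conventions.
\begin{itemize}
    \item The variables are $z=(x,u)$, with $x=(x_{1},\dots,x_{T-1})\in U^{T-1}$ and $u=(u_{0},\dots,u_{T-1})$. Curves have the end values $x_{0}=a$ and $x_{T}=b$, and differences of curves have end values zero.
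    \item We write $\Delta x_{t}=x_{t+1}-x_{t}$, and call $z$ \emph{feasible} if $u=\Delta x$. A feasible $z$ is called critical, or a local minimum, if $x$ has this property for $E$.
    \item $\norm{\cdot}$ is the Euclidean norm or its operator norm, and $\norm{\cdot}_{\infty}$ is the maximum norm or its operator norm.
    \item $\partial_{w}G$ is the derivative of $G$ in the direction $w$, and $\nu(y,v)=\nabla_{y}\left(v^{\top}G(y)v\right)$. Thus $w^{\top}\nu(y,v)=v^{\top}\partial_{w}G(y)\,v$.
\end{itemize}

\subsection{The update scheme}

Given $z$, the full \textit{GEORCE} step $z^{+}=(x^{+},u^{+})$ and its multipliers $\mu^{+}$ are defined by the linear system \cite[Eqs.~9--11]{georce}
\begin{equation}\label{eq:step}
\begin{aligned}
    \mu_{t}^{+}-\mu_{t-1}^{+}&=-\nu(x_{t},u_{t}), && t=1,\dots,T-1,\\
    2G(x_{t})u_{t}^{+}+\mu_{t}^{+}&=0, && t=0,\dots,T-1,\\
    x_{t}^{+}+u_{t}^{+}-x_{t+1}^{+}&=0, && t=0,\dots,T-1,
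\end{aligned}
\end{equation}
where $x_{0}^{+}=a$ and $x_{T}^{+}=b$. Its coefficient matrix is the symmetric matrix
\begin{equation*}
    K(T,z)=\begin{pmatrix}Q&A^{\top}\\A&0\end{pmatrix},\qquad
    Q(h,v)=\left(0,(2G(x_{t})v_{t})_{t}\right),\qquad A(h,v)=v-\Delta h,
\end{equation*}
where $h_{0}=h_{T}=0$. This is the matrix $K$ in the proof of \cite[Theorem~11]{georce}.

\begin{lemma}\label{lem:step}
If $K(T,z)(h,v,\lambda)=(p,q,0)$, then $v=\Delta h$ and
\begin{equation}\label{eq:test}
    2\sum_{t=0}^{T-1}v_{t}^{\top}G(x_{t})v_{t}=\langle p,h\rangle+\langle q,v\rangle.
\end{equation}
The matrix $K(T,z)$ is invertible, and a feasible $z$ is critical if and only if $z^{+}=z$.
\end{lemma}

\begin{proof}
The last block row reads $A(h,v)=0$. Taking the inner product of $Q(h,v)+A^{\top}\lambda=(p,q)$ with $(h,v)$ therefore gives Eq.~\ref{eq:test}. For $p=0$ and $q=0$ this forces $v=0$, hence $h=0$ and $\lambda_{t}=-2G(x_{t})v_{t}=0$. So $K$ is invertible. Finally, putting $z^{+}=z$ in Eq.~\ref{eq:step} and eliminating $\mu^{+}$ leaves
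\begin{equation*}
    \nu(x_{t},u_{t})+2G(x_{t-1})u_{t-1}-2G(x_{t})u_{t}=0,\qquad t=1,\dots,T-1,
\end{equation*}
and the left-hand side is $\nabla_{x_{t}}E(x)$.
\end{proof}

\subsection{Convergence results}

\paragraph{Global convergence}
We first recover the companion result \cite[Proposition~5]{georce}, which is not needed for the main theorem. For feasible $z$, let $h(x)=x^{+}-x$ and $\sigma(x)=-\langle\nabla E(x),h(x)\rangle$, and put $E=+\infty$ outside $U^{T-1}$. With line search, the next iterate is $x+\alpha h(x)$. Exact line search chooses $\alpha$ to minimize $E$. Armijo backtracking \cite{armijo}, with fixed $c,\rho\in(0,1)$, takes the first $\alpha\in\{1,\rho,\rho^{2},\dots\}$ such that
\begin{equation}\label{eq:armijo}
    E(x+\alpha h(x))\leq E(x)-c\,\alpha\,\sigma(x).
\end{equation}
Once $h(x)$ is known to be a descent direction, the argument is the usual one for descent methods \cite[Section~1.2]{bertsekas}.

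\begin{proposition}\label{prop:global}
Start from a feasible point and use either line search. Then every accumulation point $\bar{x}\in U^{T-1}$ of the iterates $x^{(i)}$ is critical, and $E(x^{(i)})$ decreases to $E(\bar{x})$.
\end{proposition}

\begin{proof}
For feasible $z$, Eq.~\ref{eq:step} says that $K(T,z)(z^{+}-z,\mu^{+})=(p,q,0)$, with $p_{t}=-\nu(x_{t},u_{t})$ and $q_{t}=-2G(x_{t})u_{t}$. By Eq.~\ref{eq:test}, $\sigma(x)=2\sum_{t}\Delta h_{t}^{\top}G(x_{t})\Delta h_{t}$. So $\sigma\geq0$, with equality only at critical points, and the energy never increases.

Suppose that $\sigma(\bar{x})>0$. Some $\alpha=\rho^{k}$ satisfies Eq.~\ref{eq:armijo} strictly at $\bar{x}$. By continuity it satisfies Eq.~\ref{eq:armijo} on a neighborhood of $\bar{x}$, on which we may also assume $\sigma>\sigma(\bar{x})/2$. At each visit to this neighborhood, either line search lowers $E$ by at least $c\,\alpha\,\sigma(\bar{x})/2$. There are infinitely many visits, which contradicts $E\geq0$.
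\end{proof}

In \cite{georce}, critical points are assumed to be local minima, and a limit point in the chart is taken to exist. In that setting the energies therefore converge to a local minimum value.

\paragraph{Local convergence}
For each $T$, let $z^{*}=(x^{*},u^{*})$ be a local minimum, or more generally a critical point, and put $\delta_{T}=\max_{t}\norm{u_{t}^{*}}$. The first of the three hypotheses of \cite[Theorem~11]{georce} is the regularity of $G$ near the minimum. We give names to its constants.

\begin{assumption}\label{ass:smooth}
There are $\epsilon,L>0$ such that every ball $B_{\epsilon}(x_{t}^{*})$ lies in $U$, and on each of these balls $G$ and $\partial_{w}G$, for all unit vectors $w$, are $L$-Lipschitz.
\end{assumption}

For a fixed $T$ this follows from smoothness. When $T$ varies, the constants are understood to be independent of $T$, as they are in the proofs of \cite[Lemma~10 and Theorem~11]{georce}. This is automatic if the points $x_{t}^{*}$ stay in a compact subset of $U$. The other two hypotheses are (H1) and (H2) below.

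\begin{theorem}\label{thm:local}
Under Assumption~\ref{ass:smooth}, every $z$ with $s=\norm{z-z^{*}}<\epsilon$ satisfies
\begin{equation}\label{eq:main}
    \norm{z^{+}-z^{*}}\leq L\,\norm{K^{-1}(T,z)}_{\infty}\left((4\delta_{T}+\delta_{T}^{2})\,s+s^{2}\right).
\end{equation}
In particular, suppose that
\begin{itemize}
    \item[\textup{(H1)}] there is $r>0$ with $\norm{K^{-1}(T,z)}_{\infty}\leq r$ for all $T$ and all $z\in B_{\epsilon}(z^{*})$, and
    \item[\textup{(H2)}] $\delta_{T}\to0$ as $T\to\infty$.
\end{itemize}
Then Eq.~\ref{eq:aqc} holds with $C=rL$ and $f(T,s)=C\left((4\delta_{T}+\delta_{T}^{2})s+s^{2}\right)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, the system in Eq.~\ref{eq:step} formed at $z^{*}$ has a solution $(z^{*},\mu^{*})$. Subtracting it from the system formed at $z$ gives
\begin{equation}\label{eq:error}
    K(T,z)\begin{pmatrix}x^{+}-x^{*}\\u^{+}-u^{*}\\\mu^{+}-\mu^{*}\end{pmatrix}
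    =\begin{pmatrix}p\\q\\0\end{pmatrix},\qquad
    \begin{aligned}
        p_{t}&=\nu(x_{t}^{*},u_{t}^{*})-\nu(x_{t},u_{t}),\\
        q_{t}&=2\left(G(x_{t}^{*})-G(x_{t})\right)u_{t}^{*}.
    \end{aligned}
\end{equation}
Write $z-z^{*}=(e,v)$. For every unit vector $w$,
\begin{equation*}
    -w^{\top}p_{t}=v_{t}^{\top}\partial_{w}G(x_{t})\,(2u_{t}^{*}+v_{t})
    +(u_{t}^{*})^{\top}\left(\partial_{w}G(x_{t})-\partial_{w}G(x_{t}^{*})\right)u_{t}^{*}.
\end{equation*}
Since $\norm{e_{t}}<\epsilon$, Assumption~\ref{ass:smooth} gives $\norm{\partial_{w}G(x_{t})}\leq L$ and then
\begin{equation}\label{eq:pq}
    \norm{p_{t}}\leq L\left(2\norm{u_{t}^{*}}+\norm{v_{t}}\right)\norm{v_{t}}+L\norm{u_{t}^{*}}^{2}\norm{e_{t}},
    \qquad
    \norm{q_{t}}\leq 2L\norm{u_{t}^{*}}\,\norm{e_{t}}.
\end{equation}
As $\norm{u_{t}^{*}}\leq\delta_{T}$ and $\norm{e},\norm{v}\leq s$, we obtain
\begin{equation*}
    \norm{p}+\norm{q}\leq L(2\delta_{T}+s)s+L\delta_{T}^{2}s+2L\delta_{T}s.
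\end{equation*}
The matrix $K^{-1}$ is symmetric, so $\norm{K^{-1}}$ equals its spectral radius, which is at most $\norm{K^{-1}}_{\infty}$. Applying $K^{-1}$ to Eq.~\ref{eq:error} proves Eq.~\ref{eq:main}. Substituting (H1) and (H2) gives the last claim.
\end{proof}

The function $f$ is a polynomial in $s$, and any smooth interpolation of the sequence $\delta_{T}$ makes it smooth in $T$ as well. This completes the proof of \cite[Theorem~11]{georce}. The local strict convexity in \cite[Assumption~6]{georce} was not used.

\section{Extension to grid-independent estimates}

Eq.~\ref{eq:main} applies to every smooth metric on every grid. Hypothesis (H1), in contrast, always fails.

\begin{proposition}\label{prop:inverse}
For every $G$, $T\geq2$ and $z$, we have $\norm{K^{-1}(T,z)}_{\infty}\geq\lfloor T/2\rfloor$.
\end{proposition}

\begin{proof}
Let $h_{t}=\min(t,T-t)\,w$, where $w$ is a coordinate unit vector. The vector $(h,0,0)$ has maximum norm $\lfloor T/2\rfloor$, and its image $K(T,z)(h,0,0)=(0,0,-\Delta h)$ has maximum norm $1$.
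\end{proof}

As a formal implication, \cite[Theorem~11]{georce} is thus also true vacuously, however one reads its conclusion and its other hypotheses. To learn what happens on fine grids, we keep Eqs.~\ref{eq:error} and~\ref{eq:pq} and use Eq.~\ref{eq:test} in place of (H1). The suitable quantity is the discrete Sobolev seminorm
\begin{equation*}
    \norm{h}_{H}=\sqrt{T}\,\norm{\Delta h},
\end{equation*}
which is the $L^{2}$ norm of the velocity of the piecewise linear interpolant on $[0,1]$. If $h_{0}=h_{T}=0$, then summing the increments from both ends and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sup}
    2\norm{h_{t}}\leq\sum_{j=0}^{T-1}\norm{\Delta h_{j}}\leq\norm{h}_{H}.
\end{equation}

\begin{proposition}\label{prop:sobolev}
Let Assumption~\ref{ass:smooth} hold, let $G\succeq mI$ with $m>0$ on its balls, and put $\ell=\norm{x^{*}}_{H}$. Then for every $T$ and every feasible $z$ with $s=\norm{x-x^{*}}_{H}<2\epsilon$,
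\begin{equation*}
    \norm{x^{+}-x^{*}}_{H}\leq\frac{L}{m}\left(\Big(\ell+\frac{\ell^{2}}{8}\Big)s+\frac{s^{2}}{4}\right).
\end{equation*}
\end{proposition}

\begin{proof}
By Eq.~\ref{eq:sup}, $\norm{x_{t}-x_{t}^{*}}\leq s/2<\epsilon$, so Eq.~\ref{eq:pq} applies. With the Cauchy--Schwarz inequality it gives
\begin{equation*}
    T\sum_{t}\norm{p_{t}}\leq L\left(2\ell s+s^{2}+\tfrac{1}{2}\ell^{2}s\right),\qquad \sqrt{T}\,\norm{q}\leq L\ell s.
\end{equation*}
Let $h=x^{+}-x^{*}$. Apply Eq.~\ref{eq:test} to Eq.~\ref{eq:error}, multiply by $T$, and use Eq.~\ref{eq:sup} for $h$:
\begin{equation*}
    2m\norm{h}_{H}^{2}\leq\Big(\frac{T}{2}\sum_{t}\norm{p_{t}}+\sqrt{T}\,\norm{q}\Big)\norm{h}_{H}
    \leq L\left(2\ell s+\tfrac{1}{4}\ell^{2}s+\tfrac{1}{2}s^{2}\right)\norm{h}_{H}.\qedhere
\end{equation*}
\end{proof}

If the initial error $s_{0}<2\epsilon$ satisfies $\kappa:=\frac{L}{m}(\ell+\ell^{2}/8+s_{0}/4)<1$, then by induction $i$ full steps leave an error of at most $\kappa^{i}s_{0}$, on any grid. Suppose also that the segment from $a$ to $b$ lies in $U$, that $G\preceq MI$ on it, and that $x^{*}$ has no more energy than the equally spaced straight line from which \textit{GEORCE} starts. Then
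\begin{equation*}
    m\ell^{2}\leq TE(x^{*})\leq M\norm{b-a}^{2}.
\end{equation*}
For fixed $L$, $m$ and $M$, the estimate therefore becomes quadratic as $b\to a$, uniformly in $T$.

\section{An example on the sphere}\label{sec:sphere}

We now show that (H1) cannot be deleted from Theorem~\ref{thm:local}. Consider $\mathbb{S}^{2}$ in longitude and latitude, and an arc of the equator of length $0<\ell\leq2$:
\begin{equation*}
    U=(-\pi,\pi)\times(-\tfrac{\pi}{2},\tfrac{\pi}{2}),\qquad
    G(\theta,\varphi)=\operatorname{diag}(\cos^{2}\varphi,1),\qquad
    x_{t}^{*}=(t\ell/T,0).
\end{equation*}
Assumption~\ref{ass:smooth} holds with $\epsilon=1$ and $L=2$, and (H2) holds because $\delta_{T}=\ell/T$.

\begin{proposition}\label{prop:sphere}
For every $T\geq2$, the curve $x^{*}$ is a local minimum of $E$ with positive definite Hessian. For every $0<s\leq1/2$ there is a feasible $z$ with
\begin{equation*}
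    \norm{z-z^{*}}=s\qquad\text{and}\qquad\norm{z^{+}-z^{*}}\geq\frac{\ell^{2}}{6\pi^{2}}\,s.
\end{equation*}
Consequently, Eq.~\ref{eq:aqc} fails for every choice of $\epsilon$, $C$ and $f$.
\end{proposition}

\begin{proof}
Write $x_{t}=(\theta_{t},\varphi_{t})=x_{t}^{*}+(\vartheta_{t},\varphi_{t})$. The expansion of $E$ at $x^{*}$ has no linear term, and its quadratic term is
\begin{equation*}
    \norm{\Delta\vartheta}^{2}+\norm{\Delta\varphi}^{2}-\frac{\ell^{2}}{T^{2}}\norm{\varphi}^{2}.
\end{equation*}
This form is positive definite, since $\ell\leq2$ and $\norm{\varphi}^{2}\leq\frac{1}{4}T(T-1)\norm{\Delta\varphi}^{2}$ by Eq.~\ref{eq:sup}.

Let $(\Lambda\varphi)_{t}=2\varphi_{t}-\varphi_{t-1}-\varphi_{t+1}$. For feasible $z$ we have $\nu(x_{t},u_{t})=(0,-(\Delta\theta_{t})^{2}\sin2\varphi_{t})$. Eliminating $\mu^{+}$ from Eq.~\ref{eq:step} shows that
\begin{equation}\label{eq:sphere}
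    \cos^{2}(\varphi_{t})\,\Delta\theta_{t}^{+}\ \text{ is independent of }t,\qquad
    (\Lambda\varphi^{+})_{t}=\tfrac{1}{2}(\Delta\theta_{t})^{2}\sin2\varphi_{t}.
\end{equation}
Take $\vartheta=0$ and $\varphi_{t}=\eta\sin(\pi t/T)$, with $\eta>0$ chosen so that $\norm{z-z^{*}}=s$. Then $0\leq\varphi_{t}\leq1/2$, and hence $\sin2\varphi_{t}\geq\varphi_{t}$. Componentwise,
\begin{equation*}
    \Lambda\varphi^{+}\geq\frac{\ell^{2}}{2T^{2}}\,\varphi,\qquad
    \Lambda\varphi=4\sin^{2}\Big(\frac{\pi}{2T}\Big)\varphi\leq\frac{\pi^{2}}{T^{2}}\,\varphi.
\end{equation*}
So the sequence $\varphi^{+}-\frac{\ell^{2}}{2\pi^{2}}\varphi$ is concave. It vanishes at both ends and is therefore nonnegative. Since $s\leq\norm{\varphi}+\norm{\Delta\varphi}\leq3\norm{\varphi}$, we get
\begin{equation*}
    \norm{z^{+}-z^{*}}\geq\norm{\varphi^{+}}\geq\frac{\ell^{2}}{2\pi^{2}}\norm{\varphi}\geq\frac{\ell^{2}}{6\pi^{2}}\,s.
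\end{equation*}
Letting $T\to\infty$ in Eq.~\ref{eq:aqc} would give $Cs^{2}\geq\ell^{2}s/(6\pi^{2})$ for all small $s>0$, which is impossible.
\end{proof}

By Eq.~\ref{eq:sphere}, the derivative of $x\mapsto x^{+}$ at $x^{*}$ is $(\vartheta,\varphi)\mapsto(0,\ell^{2}T^{-2}\Lambda^{-1}\varphi)$. The smallest eigenvalue of $\Lambda$ is $4\sin^{2}\frac{\pi}{2T}$, so this derivative has spectral radius $\ell^{2}/(2T\sin\frac{\pi}{2T})^{2}$. As the grid is refined, the local linear rate thus tends to $\ell^{2}/\pi^{2}>0$.

\section{Conclusion}

The local convergence theorem for \textit{GEORCE} follows from one exact identity for the error, Eq.~\ref{eq:error}, and two Lipschitz estimates, Eq.~\ref{eq:pq}. The same formulas give a convergence factor that is independent of the grid and small for short geodesics. This is consistent with the low iteration counts reported in \cite{georce}. Refining the grid alone does not in general make the convergence quadratic.

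\textbf{Limitations:} Like \cite[Theorem~11]{georce}, our local results concern full steps and Riemannian metrics. We make no claim about the local rate under exact line search, or about the Finsler extension. Proposition~\ref{prop:sobolev} gives a contraction only when $\ell$ is small enough, and its constants depend on the chart.

\begin{thebibliography}{9}

\bibitem{georce}
F.~M. Rygaard and S.~Hauberg.
GEORCE: A fast new control algorithm for computing geodesics.
arXiv:2505.05961, 2025. Numbering refers to the version that states asymptotic quadratic convergence.

\bibitem{likely}
F.~M. Rygaard et al.
A likely geometry of generative models.
arXiv:2510.26266, 2025.

\bibitem{frechet}
F.~M. Rygaard, S.~Hauberg and S.~Markvorsen.
Simultaneous optimization of geodesics and Fr\'echet means.
arXiv:2511.04301, 2025.

\bibitem{heid}
P.~Heid and T.~P. Wihler.
Adaptive iterative linearization Galerkin methods for nonlinear problems.
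arXiv:1808.04990, 2018.

\bibitem{klassen}
E.~Klassen and A.~Srivastava.
Geodesics between 3D closed curves using path-straightening.
In \emph{European Conference on Computer Vision}, 2006.

\bibitem{messerer}
F.~Messerer, K.~Baumg\"artner and M.~Diehl.
Survey of sequential convex programming and generalized Gauss--Newton methods.
\emph{ESAIM: Proceedings and Surveys} 71, 64--88, 2021.

\bibitem{armijo}
L.~Armijo.
Minimization of functions having Lipschitz continuous first partial derivatives.
\emph{Pacific Journal of Mathematics} 16, 1--3, 1966.

\bibitem{bertsekas}
D.~P. Bertsekas.
\emph{Nonlinear Programming}, 2nd edition.
Athena Scientific, 1999.

\end{thebibliography}

\end{document}
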